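# Shuffled DP-SGD: Multi-Epoch Lower Bounds without Composition

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a simpler proof of the privacy lower bounds of Chua et al. (2024b) for the *multi-epoch* Adaptive Batch Linear Queries (ABLQ) mechanism under *persistent* and *dynamic* shuffling. Both bounds follow from one product formula: on the known hard instance, the largest responses of the different epochs are independent, with a law that does not depend on the order of the data. The proof uses no dominating pairs, no composition theorem, and no formula for the output distribution. Since it also uses no randomness of the shuffle, the bounds extend to non-uniform and correlated permutations.

## 1 Introduction

Differentially Private Stochastic Gradient Descent (DP-SGD) (Abadi et al., 2016) trains a model from noisy sums of clipped gradients, one sum per mini-batch. Its privacy depends on how the mini-batches are formed. The standard accounting assumes Poisson subsampling, whereas training pipelines usually permute the data and cut it into batches of equal size. The permutation may be drawn once (*persistent shuffling*) or afresh in every epoch (*dynamic shuffling*).

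These choices are compared through the *Adaptive Batch Linear Queries* (ABLQ) mechanism, which releases all the noisy sums. Chua et al. (2024a) bounded its privacy loss from below for one shuffled epoch. The main result of Chua et al. (2024b, Theorems 3.5 and 3.7) does so for any number of epochs, under either kind of shuffling. Evaluated numerically, these bounds show that shuffling can require much more noise than Poisson subsampling.

Their proof treats the two samplers by different methods.

- For persistent shuffling, it writes the full output as a Gaussian mixture and reduces the dimension by a projection that preserves the hockey stick divergence.
- For dynamic shuffling, it works with *dominating pairs* (Zhu et al., 2022). It composes the one-epoch pair, passes to a discrete pair, and uses that domination survives taking products and reversing the pairs.

Both methods start from the distribution of the permutations, which suggests a question:

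> *Which properties of the shuffle do these lower bounds really need?*

### 1.1 Contributions

They need only that every epoch splits the data into batches of the same size and, for the persistent bound, that the order repeats.

**One Product Formula for Both Samplers.** We condition on the permutations and compute the joint distribution function of the per-epoch maxima (Proposition 3.2). It is a product in which the permutations do not appear. Independence across epochs thus comes from the noise alone, and nothing remains to be composed. Both bounds (Theorems 3.3 and 3.4) then follow from the definition of DP, with the original right-hand sides and for all parameters. The only property of Gaussians we use is the law of an average.

**Arbitrary Shuffles.** The same proof gives the dynamic bound for *every* joint distribution of the permutations, and the persistent bound for *every* distribution of the repeated permutation. This includes shuffling each epoch through a bounded buffer, a sampler that Chua et al. (2024b) single out for future analysis.

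Appendix A, which the main proof does not use, shows that neither bound is exact once an epoch has two or more batches.

### 1.2 Related Work

Chua et al. (2024a) introduced the hard instance, the test on the largest response, and the formula for its distribution in one epoch. Chua et al. (2024b) added the two multi-epoch statistics: the average over epochs (in the form of a projection) and the bucketed maximum of each epoch. We keep all of these. Their proof is already short, and it is the only earlier proof of these bounds known to us. Our contribution is to replace its two reductions by a single computation that is valid for each fixed order of the data.

Chua et al. (2025, Section 4) note that a symmetric statistic has the same expectation under every component of a similar Gaussian mixture, and use this for Monte Carlo accounting. We apply the same symmetry to all epochs at once.

Annamalai et al. (2026) audit shuffling empirically, including some non-uniform variants. They arrange the responses in a matrix with one row per epoch, as we do, and multiply likelihood ratios using the independence of the shuffles. Ertan and van Dijk (2026) obtain closed-form bounds from the maximum statistic for a single epoch.

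## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and let $\Phi$ be the distribution function of $\mathcal N(0,1)$.

**Definition 2.1 (DP).** A mechanism $\mathcal M$ is *$(\varepsilon,\delta)$-DP* if $\Pr[\mathcal M(\boldsymbol x)\in\Gamma]-e^{\varepsilon}\Pr[\mathcal M(\boldsymbol x')\in\Gamma]\le\delta$ for every event $\Gamma$ and every ordered pair of adjacent datasets $\boldsymbol x,\boldsymbol x'$.

### 2.1 Adaptive Batch Linear Queries Mechanism

Fix a noise scale $\sigma>0$ and positive integers $b$ (batch size), $S$ (steps per epoch) and $E$ (epochs). There are $n=bS$ examples and $T=ES$ steps. These are exactly the "valid" triples $(n,b,T)$ of Chua et al. (2024b).

A *permutation sampler* $\mathcal B$ draws permutations $\pi_1,\dots,\pi_E$ of $[n]$ from some joint distribution that does not depend on the data. Step $t=(j-1)S+s$, for $j\in[E]$ and $s\in[S]$, uses the batch
$$B_t=\{\pi_j((s-1)b+1),\dots,\pi_j(sb)\}.$$
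We call $\mathcal B$ *persistent* if always $\pi_1=\dots=\pi_E$. The Persistent Shuffle sampler $\mathcal S^{\diamond}$ repeats one uniform permutation. The Dynamic Shuffle sampler $\mathcal S^{\circlearrowright}$ draws $E$ independent uniform ones.

On a dataset $(x_1,\dots,x_n)$, the mechanism $\mathsf{ABLQ}_{\mathcal B}$ releases
$$g_t=\sum_{i\in B_t}\psi_t(x_i)+z_t,\qquad t=1,\dots,T.$$
The noise vectors $z_t\sim\mathcal N(0,\sigma^2I_d)$ are independent of each other and of the batches. A *query method* chooses each $\psi_t$, a map from the example space $\mathcal X$ to the unit ball of $\mathbb R^d$, after seeing $g_1,\dots,g_{t-1}$. We let $\delta_{\mathcal B}(\varepsilon)$ be the least $\delta$ that makes this mechanism $(\varepsilon,\delta)$-DP under every query method.

**Adjacency notion.** As in the earlier work, two datasets are adjacent if one arises from the other by replacing a single example with a symbol $\bot$ on which all queries vanish (Kairouz et al., 2021).

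### 2.2 Reference Distributions

The following objects are needed to state the bounds. For $\lambda>0$, the *hockey stick divergence* is $D_\lambda(P\|Q):=\sup_\Gamma\{P(\Gamma)-\lambda Q(\Gamma)\}$. With $e_1,\dots,e_S$ the standard basis of $\mathbb R^S$, put
$$P_\tau:=\frac1S\sum_{s=1}^S\mathcal N(2e_s,\tau^2I_S),\qquad Q_\tau:=\frac1S\sum_{s=1}^S\mathcal N(e_s,\tau^2I_S),$$
and let $\Gamma_C:=\{w\in\mathbb R^S:\max_s w_s>C\}$.

Thresholds $C_1<\dots<C_m$ cut $\mathbb R$ into the buckets $(-\infty,C_1],(C_1,C_2],\dots,(C_m,\infty)$. Let $h(z)\in\{0,\dots,m\}$ be the index of the bucket containing $z$. We write $\tilde P$ and $\tilde Q$ for the laws of $h(\max_s w_s)$ under $w\sim P_\sigma$ and $w\sim Q_\sigma$, respectively.

## 3 Privacy analysis of *multi-epoch* $\mathsf{ABLQ}_{\mathcal B}$ via row maxima

We work with matrices of noise that have one raised entry in each row.

**Definition 3.1.** An *$(a,\tau)$-table* with $r$ rows is a random matrix
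$$Y_{j,s}=a\cdot\mathbf 1[s=L_j]+Z_{j,s},\qquad j\in[r],\ s\in[S].$$
Here $L=(L_1,\dots,L_r)\in[S]^r$ has an arbitrary distribution, and the $Z_{j,s}$ are i.i.d. $\mathcal N(0,\tau^2)$ and independent of $L$.

For example, $P_\tau$ and $Q_\tau$ are by definition the laws of one-row tables with $L_1$ uniform, for $a=2$ and $a=1$ respectively.

**Proposition 3.2.** *In any $(a,\tau)$-table, the row maxima $M_j:=\max_sY_{j,s}$ are i.i.d. with distribution function*
$$F_{a,\tau}(c):=\Phi\Big(\frac{c-a}{\tau}\Big)\,\Phi\Big(\frac c\tau\Big)^{S-1}.$$

*Proof.* For all real $c_1,\dots,c_r$,
$$\Pr[M_1\le c_1,\dots,M_r\le c_r\mid L]\ \overset{\text{(i)}}{=}\ \prod_{j=1}^r\prod_{s=1}^S\Phi\Big(\frac{c_j-a\cdot\mathbf 1[s=L_j]}{\tau}\Big)\ \overset{\text{(ii)}}{=}\ \prod_{j=1}^rF_{a,\tau}(c_j).$$
Step (i) holds because the entries are independent given $L$, and step (ii) because each row has exactly one raised entry. The last expression does not involve $L$, so it is also the unconditional probability. ∎

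**The responses form a table.** Take the instance of Chua et al. (2024a), in which $\mathcal X=[-1,1]$, every query is $\psi_t(x)=x$, and
$$\boldsymbol x=(-1,\dots,-1,1),\qquad \boldsymbol x'=(-1,\dots,-1,\bot).$$
A batch without index $n$ sums to $-b$. Each epoch $j$ has exactly one batch containing index $n$, say its $L_j$-th, and this batch sums to $-b+2$ on $\boldsymbol x$ and to $-b+1$ on $\boldsymbol x'$. Hence the matrix
$$Y_{j,s}:=g_{(j-1)S+s}+b,\qquad j\in[E],\ s\in[S],$$
is an $(a,\sigma)$-table, with $a=2$ on $\boldsymbol x$ and $a=1$ on $\boldsymbol x'$.

**Privacy analysis of persistent shuffling.** If the sampler is persistent, then $L_1=\dots=L_E$. The average of the rows of $Y$ is therefore a one-row $(a,\tau)$-table with $\tau=\sigma/\sqrt E$. By Proposition 3.2, its maximum exceeds $C$ with probability $1-F_{2,\tau}(C)=P_\tau(\Gamma_C)$ on $\boldsymbol x$, and with probability $1-F_{1,\tau}(C)=Q_\tau(\Gamma_C)$ on $\boldsymbol x'$. Definition 2.1, applied to this event, proves the first bound.

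**Theorem 3.3.** *Let $\sigma>0$, $\varepsilon\ge0$ and $\tau=\sigma/\sqrt E$. Every persistent sampler $\mathcal B$, and in particular $\mathcal S^\diamond$, satisfies*
$$\delta_{\mathcal B}(\varepsilon)\ \ge\ \sup_{C\in\mathbb R}\big\{P_\tau(\Gamma_C)-e^\varepsilon Q_\tau(\Gamma_C)\big\}.$$

**Privacy analysis of dynamic shuffling.** Let $M_1,\dots,M_E$ be the row maxima of $Y$. By Proposition 3.2, on $\boldsymbol x$ they are independent, and each has the law of $\max_s w_s$ for $w\sim P_\sigma$. On $\boldsymbol x'$ the same holds with $Q_\sigma$. So for any $H\subseteq\{0,\dots,m\}^E$, the event $(h(M_1),\dots,h(M_E))\in H$ has probability $\tilde P^{\otimes E}(H)$ on $\boldsymbol x$ and $\tilde Q^{\otimes E}(H)$ on $\boldsymbol x'$. Definition 2.1, applied to these events with the datasets in either order, proves the second bound.

**Theorem 3.4.** *Let $\sigma>0$, $\varepsilon\ge0$ and $C_1<\dots<C_m$. Every permutation sampler $\mathcal B$, and in particular $\mathcal S^\circlearrowright$, satisfies*
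$$\delta_{\mathcal B}(\varepsilon)\ \ge\ \max\big\{D_{e^\varepsilon}(\tilde P^{\otimes E}\|\tilde Q^{\otimes E}),\ D_{e^\varepsilon}(\tilde Q^{\otimes E}\|\tilde P^{\otimes E})\big\}.$$

**Comparison with the original statements.** For $\mathcal S^\diamond$ and $\mathcal S^\circlearrowright$, these are Theorems 3.5 and 3.7 of Chua et al. (2024b), with two misprints corrected.

- Their Theorem 3.5 is printed without the factor $e^\varepsilon$ that appears in its derivation. The factor is necessary: without it the bound is a positive constant, while $\delta_{\mathcal S^\diamond}(\varepsilon)$ is at most the privacy curve of a Gaussian mechanism and tends to $0$ as $\varepsilon\to\infty$.
- Their list of buckets includes one that refers to an undefined $C_{m+1}$. The other buckets already partition the space, and they are the ones used here.

Their intermediate bounds, which compare whole vectors rather than maxima, can also be read off the table. Under $\mathcal S^\diamond$ the position $L_1$ is uniform, so the average row has law $P_{\sigma/\sqrt E}$ on $\boldsymbol x$ and $Q_{\sigma/\sqrt E}$ on $\boldsymbol x'$. Under $\mathcal S^\circlearrowright$ the $L_j$ are independent and uniform, so $Y$ has law $P_\sigma^{\otimes E}$ on $\boldsymbol x$ and $Q_\sigma^{\otimes E}$ on $\boldsymbol x'$. In each case Definition 2.1 says that $\delta_{\mathcal B}(\varepsilon)$ is at least the divergence $D_{e^\varepsilon}$ between the two laws, in either order. The first case is their Proposition 3.4.

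## 4 Conclusion

The multi-epoch lower bounds for shuffled ABLQ rest on one fact: the largest response of an epoch has the same law wherever the differing example falls. The numerical gaps to Poisson subsampling that Chua et al. (2024b) computed for dynamic shuffling therefore hold for every permutation sampler. No data-independent way of biasing the permutations, or of correlating them across epochs, can close them.

Two questions remain. First, our statistics ignore the position of the largest response, so they cannot detect the extra leakage of a poor shuffle. Sharper bounds for small buffers should use that position. Second, the exact privacy curve of uniform shuffling is unknown, and Appendix A shows that the instance of Section 3 does not attain it.

## A The Lower Bounds Are Strict

Let $U$ and $V$ be the laws of the table $Y$ on $\boldsymbol x$ and $\boldsymbol x'$. Every bound in Section 3 comes from events about $Y$, so it is at most $\max\{D_{e^\varepsilon}(U\|V),D_{e^\varepsilon}(V\|U)\}$. A single adaptive query does strictly better.

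**Proposition A.1.** *Let $S\ge2$, $\sigma>0$, $\varepsilon\ge0$ and $\mathcal B\in\{\mathcal S^\diamond,\mathcal S^\circlearrowright\}$. Then*
$$\delta_{\mathcal B}(\varepsilon)>\max\{D_{e^\varepsilon}(U\|V),\,D_{e^\varepsilon}(V\|U)\}.$$

*Proof.* Passing to complementary events gives $D_{e^\varepsilon}(Q\|P)=1-e^\varepsilon+e^\varepsilon D_{e^{-\varepsilon}}(P\|Q)$ for all $P,Q$. It therefore suffices to find, for each $\lambda>0$, a query method whose outputs on $\boldsymbol x$ and $\boldsymbol x'$ have divergence $D_\lambda$ larger than $D_\lambda(U\|V)$. For densities, $D_\lambda(P\|Q)=\int[P-\lambda Q]_+$, where $[z]_+=\max\{z,0\}$.

Keep the first $T-1$ queries, and put $u=(g_1+b,\dots,g_{T-1}+b)$ and $y=g_T+b$. Write the density of $u$ as $\alpha_a+\beta_a$, where the two terms are the contributions of the events $n\notin B_T$ and $n\in B_T$. As before, $a=2$ on $\boldsymbol x$ and $a=1$ on $\boldsymbol x'$. Since $S\ge2$, these four functions are positive and continuous. Let $\kappa:=\alpha_2-\lambda\alpha_1$, and let $\varphi_\mu$ be the density of $\mathcal N(\mu,\sigma^2)$.

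Fix $u$, and consider the density of $(u,y)$ on $\boldsymbol x$ minus $\lambda$ times its density on $\boldsymbol x'$. With the last query $\psi_T(x)=x$, this difference is
$$f(y)=\kappa\,\varphi_0(y)+\beta_2\,\varphi_2(y)-\lambda\beta_1\,\varphi_1(y).$$
With the query $\psi_T\equiv-1$ on $\mathcal X$, the last batch always sums to $-b$ on $\boldsymbol x$, while nothing changes on $\boldsymbol x'$. The difference becomes
$$k(y)=(\kappa+\beta_2)\,\varphi_0(y)-\lambda\beta_1\,\varphi_1(y).$$

Suppose $\kappa(u)>0$, and put $\theta=\kappa/(\kappa+\beta_2)\in(0,1)$. The reflection $y\mapsto2-y$ fixes $\varphi_1$ and turns $\varphi_0$ into $\varphi_2$, so
$$f(y)=\theta\,k(y)+(1-\theta)\,k(2-y).$$
Convexity of $[\cdot]_+$ gives $\int[f]_+\,dy\le\int[k]_+\,dy$. The inequality is strict, because $k(y)>0>k(2-y)$ for all sufficiently negative $y$.

Now let the query method ask the constant query exactly when $\kappa(u)>0$. Integrating over $u$, it strictly increases $D_\lambda$, provided that the open set $\{\kappa>0\}$ is nonempty. When $n\notin B_T$, all $E$ raised entries are among the coordinates of $u$. At $u=(z,\dots,z)$ we thus have
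$$\frac{\alpha_2(u)}{\alpha_1(u)}=\exp\Big(\frac{E(2z-3)}{2\sigma^2}\Big),$$
which exceeds $\lambda$ for large $z$. ∎

For $E=1$ we have $(U,V)=(P_\sigma,Q_\sigma)$. Conjecture 3.2 of Chua et al. (2024a), recalled by van Dijk and Ertan (2026), states that this pair is tightly dominating over all adaptive query methods. That would force equality in Proposition A.1, so the conjecture is false as stated. Our argument does not estimate the size of the gap, and it leaves open the version for non-adaptive queries.
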